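# Comment on Transferability: Trained Ensembles Are Low-Rank Input Transformations with Additive Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** An adversarial example built for one network often fools another, and averaging the loss over input noise makes this more likely. Kim, Park and Lee explained the effect by assuming that noise leaves the distribution of models unchanged. We determine how much of this assumption follows from training. Consider any rotation-equivariant algorithm trained on $N$ Gaussian inputs in dimension $d$, with arbitrary labels. We prove that its expected loss depends essentially only on the input norm and on $O(N/d)$ directions, so all other directions can be replaced by noise. This order is optimal. When $N=O(d)$, the expected loss is, up to vanishing error, a linear input transformation followed by additive Gaussian noise. No smoothness of the models or labels is assumed. As a consequence, the noise-averaged attack is nearly optimal with a number of source models independent of the dimension.

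---

Fix an input $x\in\mathbb R^d$ and a label $y$. Write $\ell_h(z)=\mathcal L(h(z),y)\in[0,1]$ for the loss of a classifier $h$ at $z$, the zero-one loss being the main example. An adversarial example [1] transfers well if it has large loss on a model drawn from the hypothesis distribution $\mathcal H$. The ideal attack therefore solves

$$\max_{\|\delta\|\le\epsilon} f(x+\delta),\qquad f:=\mathbb E_{h\sim\mathcal H}[\ell_h].\tag{1}$$

An attacker sees only source models and overfits them. A common remedy [2] replaces the source loss $\varphi$ by

$$\varphi_\sigma(z):=\mathbb E_{n\sim\gamma}[\varphi(z+\sigma n)],\qquad \gamma=\mathcal N(0,I_d).\tag{2}$$

Kim, Park and Lee [3] showed that a weighted average of noisy losses approximates $f$ in mean square at least as well as the original loss. Their argument requires $h(\cdot+n)$ to have the same distribution as $h$. If that holds for every $n$, however, then $f$ is constant and all perturbations transfer equally well. This leaves open how much noise invariance trained models really have. Other analyses of transferability assume that the models nearly agree [4], are smooth with aligned gradients [5], or have bounded weight norms [6]. We assume none of these.

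Regard $\ell=\ell_h$ as a random element of $L^2(\gamma)$, whose norm we write as $\|\cdot\|_2$. Our assumption is that, for some law $\mathcal H_0$ invariant under orthogonal transformations of the input and some $\kappa>0$,

$$\mathrm{KL}\big(\mathrm{law}(\ell)\,\|\,\mathcal H_0\big)\le \kappa d.\tag{3}$$

Ordinary training guarantees this. Call an algorithm *equivariant* if applying an orthogonal transformation to the training inputs transforms the law of the model in the same way. This holds whenever the first layer is fully connected, has i.i.d. centered Gaussian initialization and is trained by SGD, whatever the later layers and the training time [7, 8].

Let $\mathcal H$ be the result of training on $N$ independent examples $(X,Y)$, with $X\sim\gamma$ and any labeling rule. Labels drawn independently of the inputs would give an invariant law $\mathcal H_0$. By data processing, Equation (3) holds with

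$$\kappa=\frac Nd\, I(X;Y)\le \frac Nd\log(\text{number of classes}).\tag{4}$$

For a subspace $V$ with orthogonal projection $P_V$, define

$$(\Pi_V\varphi)(z):=\mathbb E_n[\varphi(P_Vz+n)],$$

where $n$ is uniform among the vectors of $V^\perp$ with length $\|z-P_Vz\|$. Thus $\Pi_V$ replaces everything outside $V$ by noise. It is the conditional expectation given $(P_Vz,\|z\|)$.

Our first result is that this transformation nearly preserves $f$ for a subspace of dimension $O(\kappa)$.

**Theorem 1.** *Assume Equation (3), and let $d\ge12$ and $0<r\le d/2$. There is a subspace $V$ with $\dim V\le r$ such that*

$$\|f-\Pi_Vf\|_2\le 41\sqrt{\kappa/r}+11(\kappa/d)^{1/4}.\tag{5}$$

With a bounded number of classes, this is informative for all $N\ll d^2$. The closest results we know use equivariance to prove lower bounds for particular target functions [7, 8] or for gradient descent with noisy gradients [9]. Others describe what kernel methods learn [10], or prove exact symmetry of ensembles under fully augmented data [11]. Theorem 1 describes every equivariant algorithm on every labeling rule. Its proof is a mixing estimate for measures on the orthogonal group with relative entropy up to $o(d^2)$. Related estimates for much denser sets appear in [12].

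We begin by choosing $V$, adapting the density-restoring argument of [13]. Let $R$ be uniform on $O(d)$ and independent of $\ell$, and put $g=\ell\circ R^{-1}$. Given $R$, the law of $g$ has relative entropy at most $\kappa d$ with respect to $\mathcal H_0$. Hence $I(R;g)\le\kappa d$.

Set $K(V)=I(R|_V;g)$ and $\theta=\kappa d/r$. Starting from $V=\{0\}$, replace $V$ by any larger subspace $W$ that violates

$$K(W)-K(V)\le\theta(\dim W-\dim V).\tag{6}$$

The process stops because the dimension increases. At that point Equation (6) holds for all $W\supseteq V$. Also $\theta\dim V\le K(V)\le\kappa d$, so $\dim V\le r$.

Let $p=d-\dim V\ge d/2\ge6$, and identify the orthogonal maps fixing $V$ pointwise with $O(p)$. Write $R=R_1U$, where $R_1$ is a measurable function of $R|_V$, and $U$ is uniform on $O(p)$ and independent of $R|_V$. Put $Z=(g,R|_V)$ and $g'=g\circ R_1$. Then $g'$ is determined by $Z$ and $\ell=g'\circ U$. The chain rule gives

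$$I(U|_E;Z)\le\theta\dim E\quad\text{for every subspace }E\subseteq V^\perp,\qquad I(U;Z)\le\kappa d.\tag{7}$$

By density, it suffices to bound $\langle f,\varphi\rangle$ for polynomials $\varphi$ with $\|\varphi\|_2=1$ and $\Pi_V\varphi=0$. Let $\mathcal P$ be the space of polynomials in $\ker\Pi_V$ of degree at most $\deg\varphi$. The group $O(p)$ acts orthogonally on this finite-dimensional space by $\pi(U)\psi=\psi\circ U^{-1}$. Replace $g'$ by its projection onto $\mathcal P$. Then $\|g'\|_2\le1$ and

$$\langle f,\varphi\rangle=\mathbb E\langle g',\pi(U)\varphi\rangle.$$

The difficulty is to obtain a bound that does not depend on the degree. For this we use the heat flow on the group.

Matrices carry the Frobenius norm unless stated otherwise. For a skew-symmetric $p\times p$ matrix $B$, let $L_B=\frac{d}{ds}\pi(e^{sB})|_{s=0}$. This operator is skew-adjoint and satisfies $\pi(U)L_B=L_{UBU^\top}\pi(U)$. For an orthonormal basis $(B_a)$ of the skew-symmetric matrices, set

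$$L_a=L_{B_a},\qquad D=-\sum_aL_a^2,\qquad \partial_aF(U)=\frac d{ds}F(Ue^{sB_a})\Big|_{s=0}.$$

The operator $D$ does not depend on the basis and commutes with $\pi$. It is positive definite on $\mathcal P$, since a function in its kernel is $SO(p)$-invariant and hence fixed by $\Pi_V$.

Let $\beta_t$ be an independent Brownian motion on $SO(p)$, started at the identity, with generator $\sum_a\partial_a^2$. Then $\mathbb E\pi(\beta_t)=e^{-tD}$. Put $U_t=U\beta_t$, $g_t=e^{-tD}g'$ and $\varphi_t=e^{-tD}\varphi$. Since $3\int_0^\infty De^{-3tD}dt$ is the identity,

$$\langle f,\varphi\rangle=3\int_0^\infty\sum_a\mathbb E[F_a(U_t)]\,dt,\qquad F_a(U):=-\langle g_t,\pi(U)L_a^2\varphi_t\rangle.\tag{8}$$

The energies $e(t)=\langle\varphi_t,D\varphi_t\rangle$ and $b(t)=\langle g_t,Dg_t\rangle$ each have integral at most $1/2$.

For each $t$, choose the basis $(B_a)$ so that the functions $L_a\varphi_t$ are orthogonal, with squared norms $\lambda_1\ge\lambda_2\ge\cdots$. This choice is deterministic, and $\sum_a\lambda_a=e(t)$. We split the sum in Equation (8) at a real number $\nu>0$.

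First, consider the indices $a>\nu$, for which $\lambda_a\le e(t)/\nu$. We have $F_a=-\partial_aX_a$, where $X_a(U)=\langle g_t,\pi(U)L_a\varphi_t\rangle$. Bessel's inequality gives $\sum_{a>\nu}X_a^2\le e(t)/\nu$.

Let $q_t$ be the density of $U_t$ given $Z$ with respect to the uniform measure. Let $J(t)=\mathbb E\sum_a(\partial_a\log q_t(U_t))^2$. Along the heat flow, $\frac d{dt}I(U_t;Z)=-J(t)$, so Equation (7) gives $\int_0^\infty J\le\kappa d$. Integration by parts yields

$$\sum_{a>\nu}\mathbb E[F_a(U_t)]=\sum_{a>\nu}\mathbb E\big[(X_a\,\partial_a\log q_t)(U_t)\big]\le\sqrt{e(t)J(t)/\nu}.\tag{9}$$

Second, consider the indices $a\le\nu$. Define the linear map $T(B)=L_Bg_t$. It is determined by $Z$, and its squared Hilbert–Schmidt norm is $b(t)$. The functions $\psi_a=\pi(U_t)L_a\varphi_t$ are orthogonal with squared norms $\lambda_a$, and

$$F_a(U_t)=\langle T(U_tB_aU_t^\top),\psi_a\rangle.$$

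We pass to a Gaussian matrix by polar decomposition, as in [14]. Let $S$ be independent of everything else and distributed as the positive polar factor of a $p\times p$ standard Gaussian matrix. Then $G=U_tS$ is a standard Gaussian matrix.

The symmetric map $B\mapsto\mathbb E[SBS]$ commutes with orthogonal conjugation, which acts irreducibly on the skew-symmetric matrices. The map is therefore multiplication by a scalar $c$. Taking its trace gives

$$c=\frac{\mathbb E[(\operatorname{tr}S)^2-\operatorname{tr}S^2]}{p(p-1)}\ge\frac{p^4/(2p+1)-p^2}{p(p-1)}\ge\frac p3.$$

Here we used Hölder's inequality with $\mathbb E\operatorname{tr}S^2=p^2$ and $\mathbb E\operatorname{tr}S^4=p^2(2p+1)$, and then $p\ge6$. Averaging over $S$ shows that

$$\mathbb E[F_a(U_t)]=c^{-1}\,\mathbb E\langle T(GB_aG^\top),\psi_a\rangle.\tag{10}$$

Next, we couple $G$ with a Gaussian matrix independent of $Z$. The matrix $\Sigma=\sum_a\lambda_aB_aB_a^\top$ has trace $e(t)$. Let $s_1\ge\cdots\ge s_p\ge0$ be its eigenvalues, with orthonormal eigenvectors $v_j$. Set $G_j=Gv_j$ and $k_j=I(G_j;Z\mid G_1,\dots,G_{j-1})$.

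Given $(\beta_t,S)$, the vectors $G_1,\dots,G_j$ are determined by the restriction of $U$ to a subspace of dimension $j$. Equation (7) therefore implies $k_1+\dots+k_j\le\theta j$.

Talagrand's inequality [15] states that any law can be coupled with the standard Gaussian so that the mean squared distance is at most twice the relative entropy. Apply it successively to the law of $G_j$ given $(Z,G_1,\dots,G_{j-1})$. This produces a standard Gaussian matrix $G^\circ$, independent of $Z$, with $\mathbb E\|(G-G^\circ)v_j\|^2\le2k_j$. Since the $s_j$ decrease, summation by parts gives

$$\mathbb E\|(G-G^\circ)\Sigma^{1/2}\|^2\le2\sum_js_jk_j\le2\theta e(t).\tag{11}$$

The entries of $G^\circ B_aG^{\circ\top}$ above the diagonal are centered and uncorrelated, with variance one. This skew-symmetric matrix thus has covariance twice the identity. It is independent of $T$, so the Cauchy–Schwarz inequality gives

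$$\sum_{a\le\nu}\mathbb E\langle T(G^\circ B_aG^{\circ\top}),\psi_a\rangle\le\sqrt{2\nu\, e(t)\,\mathbb Eb(t)}.\tag{12}$$

The difference $H_a=GB_aG^\top-G^\circ B_aG^{\circ\top}$ satisfies $\|H_a\|\le(\|G\|_{\rm op}+\|G^\circ\|_{\rm op})\|(G-G^\circ)B_a\|$. Using the orthogonality of the $\psi_a$, we obtain

$$\sum_{a\le\nu}\langle H_a,T^*\psi_a\rangle\le\Big(b(t)\sum_a\lambda_a\|H_a\|^2\Big)^{1/2}\le\sqrt{b(t)}\,\big(\|G\|_{\rm op}+\|G^\circ\|_{\rm op}\big)\|(G-G^\circ)\Sigma^{1/2}\|.$$

Each of $\|G\|_{\rm op}=\|S\|_{\rm op}$ and $\|G^\circ\|_{\rm op}$ is independent of $Z$. Each has mean at most $2\sqrt p$ and variance at most one, hence second moment at most $5p$. By Equation (11) and Cauchy–Schwarz, the last display has expectation at most $\sqrt{40p\theta\,e(t)\,\mathbb Eb(t)}$. Together with Equations (10) and (12), this gives

$$\sum_{a\le\nu}\mathbb E[F_a(U_t)]\le\frac3p\big(\sqrt{2\nu}+\sqrt{40p\theta}\big)\sqrt{e(t)\,\mathbb Eb(t)}.\tag{13}$$

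Insert Equations (9) and (13) into Equation (8), and apply Cauchy–Schwarz in $t$:

$$\langle f,\varphi\rangle\le3\sqrt{\frac{\kappa d}{2\nu}}+\frac{9\sqrt{2\nu}}{2p}+\frac92\sqrt{\frac{40\theta}{p}}.$$

Taking $\nu=p\sqrt{\kappa d}/3$ and using $p\ge d/2$ proves Theorem 1. ∎

This recovers the inequality of [3], on average over inputs, without assuming invariance. Let $z\sim\gamma$, and let $z_m=P_Vz+n_m$ be noisy copies as in the definition of $\Pi_V$. Each $z_m$ has law $\gamma$. For weights $\alpha_m\ge0$ summing to one, Minkowski's inequality gives

$$\Big(\mathbb E\big[\big(\textstyle\sum_m\alpha_m\ell(z_m)-f(z)\big)^2\big]\Big)^{1/2}\le\Big(\mathbb E\big[(\ell(z)-f(z))^2\big]\Big)^{1/2}+\sqrt2\,\|f-\Pi_Vf\|_2.$$

The same subspace also controls worst-case perturbations of the smoothed objective. Take any $x$, $\delta$ and $\sigma>0$. Write $\delta=\delta_0+w$, with $\delta_0\in V+\mathbb Rx$ and $w\perp V+\mathbb Rx$. Let $n$ be uniform among the vectors in $(V+\mathbb Rx)^\perp$ of length $\|w\|$. Then

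$$\big|f_\sigma(x+\delta)-\mathbb E_nf_\sigma(x+\delta_0+n)\big|\le\frac{2\|w\|}{\sigma}\sqrt{\frac\kappa r}.\tag{14}$$

To prove this, we use the entropy inequality

$$\mathbb E_Q[F]\le\mathrm{KL}(Q\|Q_0)+\log\mathbb E_{Q_0}[e^F].\tag{15}$$

Given $R|_{V+\mathbb Rx}$, the vector $Rw$ is uniform on a sphere in a space of dimension $q\ge d/2-1$. By Equation (6), its conditional mutual information with $g$ is at most $2\theta$. The function $g_\sigma$ is $(2\pi\sigma^2)^{-1/2}$-Lipschitz. A $1$-Lipschitz function on the unit sphere of $\mathbb R^q$ is sub-Gaussian with variance proxy $1/(q-2)\le4/d$ [16]. Since $f_\sigma(z)=\mathbb E g_\sigma(Rz)$, Equation (15) bounds the left side of Equation (14) by $\|w\|(2\pi\sigma^2)^{-1/2}\sqrt{16\theta/d}$, as required.

Thus, outside $V$ and the direction of $x$, no perturbation does appreciably better than random noise of the same length. The subspace is the same for every input. This is consistent with the observed transferable subspaces [17] and universal perturbations [18].

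We now turn to the directions inside $V$ and show that they carry additive noise as well. From here on, assume that $\ell(sz)=\ell(z)$ for $s>0$. This holds for models that normalize their inputs, and for the zero-one loss of ReLU networks without biases. For a matrix $A$ with $\|A\|_{\rm op}<1$, let

$$\mathcal C(A):=-\tfrac12\log\det(I-AA^\top).$$

This is the mutual information between $z\sim\gamma$ and $Az+(I-AA^\top)^{1/2}n$, where $n\sim\gamma$ is independent.

**Theorem 2.** *For every $\kappa$ there is a sequence $\omega_d\to0$ with the following property. Under Equation (3), there are a random matrix $A$ and a random function $\Psi:\mathbb R^d\to[0,1]$ such that*

$$\tilde f(z):=\mathbb E_{A,\Psi}\,\mathbb E_{n\sim\gamma}\Big[\Psi\big(Az+(I-AA^\top)^{1/2}n\big)\Big]\tag{16}$$

*satisfies $\|f-\tilde f\|_2\le\omega_d$, and $\mathbb E\,\mathcal C(A)\le\kappa+\omega_d$.*

The bound on $\mathcal C(A)$ forces noise to be present in every direction. The statement resembles Hájek's convolution theorem for regular estimators [19], but here the dimension grows with the sample size and no likelihood is assumed to be differentiable.

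To prove it, fix $\eta\in(0,1)$ and apply Theorem 1 with $r=41^2\kappa/\eta^2$. For large $d$ we have $\|f-\Pi_Vf\|_2\le2\eta$. Every $o(1)$ in this proof depends only on $\kappa$ and $\eta$.

We first choose a subspace $W$, depending only on $g$, by an energy increment as in [20]. Start from $W=\{0\}$. If some $E$ with $\dim E=\dim V$ satisfies $\|\Pi_E(g-\Pi_Wg)\|_2>\eta$, replace $W$ by $W+E$. Since $\Pi_E=\Pi_E\Pi_{W+E}$, this increases $\|\Pi_Wg\|_2^2$ by more than $\eta^2$. The process therefore stops with $\dim W\le s:=r/\eta^2$. By continuity, $E$ can be taken from a fixed countable dense family, which makes $W$ measurable.

Put $W'=R^{-1}W$. The stopping condition with $E=RV$ gives

$$\big\|f-\mathbb E[\Pi_V\Pi_{W'}\ell]\big\|_2\le3\eta.\tag{17}$$

By scale invariance, $\Pi_{W'}\ell(z)=\Psi(\sqrt d\,z/\|z\|)$ for a $[0,1]$-valued function with $\Psi=\Psi\circ P_{W'}$. We take this $\Psi$ and $A=P_{W'}P_V$.

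The nonzero singular values of $A$ are those of $P_WP_{RV}$. If $R$ were independent of $g$, they would be the singular values of a $\dim W\times\dim V$ block $B$ of a uniform orthogonal matrix. On $\|B\|_{\rm op}<1$, such a block has density proportional to [21]

$$\det(I-BB^\top)^{(d-\dim V-\dim W-1)/2}.$$

This expression is at least $1/2$ on $\|B\|\le d^{-1/2}$, so the normalizing factor is $O(d^{rs/2})$. Under independence, we would therefore have $\mathbb E\exp\big((d-r-s-1)\mathcal C(A)\big)=O(d^{rs/2})$. Applying Equation (15) to the joint and product laws of $(R,g)$ gives

$$\mathbb E\,\mathcal C(A)\le\frac{\kappa d+O(\log d)}{d-r-s-1}=\kappa+o(1).\tag{18}$$

By Markov's inequality, outside an event of probability $\eta$ we have $1-\|A\|_{\rm op}^2\ge e^{-2(\kappa+1)/\eta}$. Fix an outcome with this property. We have

$$\Pi_V\Pi_{W'}\ell(z)=\mathbb E_u\Psi(\alpha Az+\alpha'P_{W'}u),\qquad \alpha=\frac{\sqrt d}{\|z\|},\quad \alpha'=\frac{\alpha\|z-P_Vz\|}{\sqrt p},$$

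where $u$ is uniform on the sphere of radius $\sqrt p$ in $V^\perp$.

The vector $P_{W'}u$ depends only on a projection of $u$ of rank at most $s$. Such a projection is within $O(s/p)$ of a standard Gaussian in total variation [22]. We may thus replace $P_{W'}u$ by a Gaussian on $W'$ with covariance $P_{W'}-AA^\top$. This covariance is bounded below on $W'$, uniformly in $d$.

For $z\sim\gamma$, the numbers $\alpha,\alpha'$ tend to one in probability, and $\mathbb E\|Az\|^2\le r$. Replacing $\alpha$ and $\alpha'$ by one therefore changes this Gaussian law by $o(1)$ in total variation, on average over $z$. What remains is the inner expectation in Equation (16).

With Equation (17), we obtain $\|f-\tilde f\|_2^2\le\|f-\tilde f\|_1\le4\eta+o(1)$. Since $\eta$ is arbitrary, Theorem 2 follows. ∎

We can now return to the attack. We score an adversarial example by $f_\tau$, its expected loss after a noise of level $\tau>0$, which may be arbitrarily faint. For $0<t<1$, let

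$$\rho(t)=\frac{2(\kappa+1)}{\log(1/t)}+\sqrt t.$$

**Corollary.** *Fix $\kappa$, $\epsilon$ and $0<\tau\le\sigma<1/(1+\epsilon)$, and assume Equation (3) and scale invariance. Let $x\sim\gamma$. Let $\hat\delta$ maximize $\frac1M\sum_{m=1}^M(\ell_{h_m})_\sigma(x+\delta)$ over $\|\delta\|\le\epsilon$, for independent sources $h_m\sim\mathcal H$. As $d\to\infty$,*

$$\mathbb E\Big[\max_{\|\delta\|\le\epsilon}f_\tau(x+\delta)-f_\tau(x+\hat\delta)\Big]\le\frac{\epsilon}{2\sigma\sqrt M}+4\rho\big((1+\epsilon)\sigma\big)+o(1).\tag{19}$$

*If $\epsilon<1$, then also*

$$\mathbb E\max_{\|\delta\|\le\epsilon}\big|f_\tau(x+\delta)-f(x)\big|\le\rho(\epsilon)+\rho\big((1+\epsilon)\tau\big)+o(1).\tag{20}$$

By Equation (19), any prescribed accuracy is reached with $\sigma$ and $M$ that do not depend on $\tau$, the dimension or the architecture. By Equation (20), sufficiently small perturbations that survive faint noise cannot transfer, however fragile the individual models are.

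For the proof, let $Q=A^\top(I-AA^\top)^{-1}A$. Then $\operatorname{tr}Q\le\det(I+Q)=e^{2\mathcal C(A)}$. The total variation bound for shifted Gaussians gives

$$|\tilde f(z+v)-\tilde f(z)|\le\mathbb E\min\{1,\|Q^{1/2}v\|\}.\tag{21}$$

For large $d$, Markov's inequality at the level $\mathcal C(A)=\frac12\log(1/t)$ gives

$$\mathbb E\min\{1,te^{\mathcal C(A)}\}\le\rho(t).\tag{22}$$

Put $a=(1+\sigma^2)^{-1/2}$. By scale invariance, $f_\sigma(x+\delta)=\mathbb E_nf(a(x+\delta+\sigma n))$. The likelihood ratio between $\delta+\sigma n$ and $\sigma n$ has second moment at most $e^{\epsilon^2/\sigma^2}$, and $a(x+\sigma n)\sim\gamma$. By Cauchy–Schwarz, replacing $f$ with $\tilde f$ in this expression costs at most $e^{\epsilon^2/(2\sigma^2)}\omega_d$, after maximizing over $\delta$ and averaging over $x$.

The vector $a(x+\delta+\sigma n)-(x+\delta)$ is the sum of two terms. The first, $(a-1)x+a\sigma n$, is a centered Gaussian with covariance $(2-2a)I\preceq\sigma^2I$. The second, $(a-1)\delta$, has norm at most $\sigma\epsilon$. Equations (21) and (22) now yield

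$$\mathbb E\max_{\|\delta\|\le\epsilon}\big|f_\sigma(x+\delta)-\tilde f(x+\delta)\big|\le\rho\big((1+\epsilon)\sigma\big)+o(1).\tag{23}$$

The same bound holds with $\tau$ in place of $\sigma$. Combining it with Equations (21) and (22) for $v=\delta$, and with $\|f-\tilde f\|_2\le\omega_d$, proves Equation (20).

For Equation (19), we use the standard PAC-Bayes argument [23]. At each point, $\zeta=\frac1M\sum_m\ell_{h_m}-f$ is centered and sub-Gaussian with variance proxy $1/(4M)$. For $\lambda>0$, Equation (15) gives

$$\lambda\max_{\|\delta\|\le\epsilon}\zeta_\sigma(x+\delta)\le\frac{\epsilon^2}{2\sigma^2}+\log\mathbb E_ne^{\lambda\zeta(x+\sigma n)}.$$

The last term has expectation at most $\lambda^2/(8M)$. Optimizing over $\lambda$ gives $\mathbb E\zeta_\sigma(x+\hat\delta)\le\epsilon/(2\sigma\sqrt M)$. At a maximizer of $f_\sigma(x+\cdot)$, the error $\zeta_\sigma$ has mean zero. Hence $\hat\delta$ is optimal for $f_\sigma$ up to $\epsilon/(2\sigma\sqrt M)$ in expectation. Passing from $f_\sigma$ to $f_\tau$ through Equation (23) proves Equation (19). ∎

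Finally, we show that the dependence on $\kappa$ has the right form. Below, $C$ denotes sufficiently large absolute constants.

*The dimension of $V$ must be of order $\kappa$.* Let $2k\le d$, and use the label $(j,\operatorname{sign}X_j)$, where $j$ is uniform on $\{1,\dots,2k\}$ and independent of $X$. Then $I(X;Y)=\log2$, so $N=Ckd$ gives $\kappa=Ck\log2$. Let $\hat w_j$ be $\sqrt{\pi/2}$ times the average of $\operatorname{sign}(X_j)X$ over the examples with index $j$, or zero if there are none. Define

$$\varphi(z)=\frac1{\sqrt k}\sum_{i=1}^kz_{2i-1}z_{2i},\qquad \hat\varphi(z)=\frac1{\sqrt k}\sum_{i=1}^k\langle\hat w_{2i-1},z\rangle\langle\hat w_{2i},z\rangle,\qquad \ell=\mathbf 1\{\hat\varphi>0\}.$$

This algorithm is equivariant. With probability at least $1-2ke^{-Cd/16}$, each index occurs at least $Cd/4$ times. Given such indices, the $\hat w_j$ are independent unbiased estimates of the coordinate vectors, with mean squared error $O(1/C)$. It follows that $\|\hat\varphi-\varphi\|_2^2$ has conditional mean $O(1/C)$.

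We have $\mathbb E\varphi=0$, $\mathbb E\varphi^2=1$ and $\mathbb E\varphi^4\le9$, so $\mathbb E\max\{\varphi,0\}\ge1/6$. Therefore $\langle\ell,\varphi\rangle\ge1/6-\|\hat\varphi-\varphi\|_2$, and $\langle f,\varphi\rangle\ge1/8$.

Write $\varphi(z)=z^\top Bz$, with $B$ symmetric and traceless and $\|B\|_{\rm op}^2=1/(4k)$. Suppose that $\dim V=r\le d/2$. The operator $\Pi_V$ retains the block $P_VBP_V$ and replaces the rest by a multiple of $P_{V^\perp}$, preserving the trace. Thus

$$\|\Pi_V\varphi\|_2^2\le\frac{2}{4k}\Big(r+\frac{r^2}{d-r}\Big)\le\frac rk.$$

Hence $\|f-\Pi_Vf\|_2\ge1/8-\sqrt{r/k}\ge1/16$ whenever $r\le k/256$.

*An isotropic noise that preserves $f$ may need to be exponentially small in $\kappa$.* For large $\Lambda$, consider the labels $\mathbf 1\{\cos(\Lambda\sqrt d\,\langle w,X\rangle/\|X\|)>0\}$, where $w$ is a unit vector. A net of the unit sphere with mesh $1/(C\Lambda)$ can be chosen with at most $(3C\Lambda)^d$ points, and it contains a rule with small constant error. Minimizing training error over a randomly rotated net is equivariant. By Hoeffding's inequality and a union bound, it reaches expected error $0.01$ with $N=O(d\log\Lambda)$. Here $\kappa=O(\log\Lambda)$, and $f$ is close to a square wave that is averaged out by noise of level $C/\Lambda$.

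These results have limits. The argument for Equation (4) requires equivariance and independent training sets, so it does not cover convolutional first layers or coordinatewise optimizers. Theorem 2 and the Corollary are asymptotic at fixed $\kappa$, and we do not treat $\tau=0$. Within this setting, training itself supplies the noise invariance assumed in [3] in all but $O(N/d)$ directions, and the noise-averaged objective gives nearly optimal transfer.
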